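# Task Descriptors Save a Softmax Head Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang & Ge (2024) showed that a linear attention layer solves mean-varying linear regression in context when the prompt states the input mean. We ask how many examples one bit of such a description is worth to a *softmax* head. We answer this up to constant factors for one layer with one head, noiseless Gaussian data, fixed dimension $d\ge2$ and a large number $n$ of examples. Over all weights and all descriptors carrying at most $B$ bits about the mean, the optimal loss has order
$$r_n+2^{-2B/d}\,\frac{B+\log\log n}{\log n},$$
uniformly in $B$. Here $r_n$ is an explicit polynomial rate, with a phase transition when the smallest eigenvalue of the input covariance equals $1$. Without a descriptor the loss is of order $\log\log n/\log n$, and we find its leading constant. We also show that gradient flow from zero on the infinite-context loss learns to use the exact mean, but selects a head whose finite-context rate is polynomially worse than optimal.

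## 1. Introduction

Linear regression is a standard test case for in-context learning (ICL) (Garg et al., 2022). On this task, a trained layer of linear self-attention performs a step of preconditioned gradient descent on the examples (Von Oswald et al., 2023; Ahn et al., 2023; Zhang et al., 2024). Huang & Ge (2024; 2025) let the input mean $\mu$ change between prompts and attached it to every token as a *task descriptor*. They proved that linear attention learns to subtract the descriptor from its keys. Other work studies prompts that carry prior information about the regression vector (Chang et al., 2025), and Nguyen et al. (2026) convert such information into an equivalent number of examples for a Bayesian predictor. The descriptor of Huang and Ge has no value in that sense, because $d$ noiseless examples already determine the regression vector. Any value it has comes from the architecture.

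What, then, is it worth to softmax attention? Subtracting the same vector from every key does not change a softmax, so the mechanism found for linear attention has no effect. One can also ask whether a rough description would do, and whether some other description would be better than the mean.

Softmax ICL has been analyzed for centered Gaussian inputs (Chen et al., 2024; He et al., 2025; Boursier & Boyer, 2025). On infinitely many Gaussian tokens a head is an affine map (Castin et al., 2025), and Bohbot et al. (2025) and Boursier & Boyer (2025) bound the speed of convergence to this map. The sharpest such result we know is due to Yang (2026). For a given head whose whitened score matrix has norm $\sigma$, the squared error is $n^{-\gamma(\sigma)+o(1)}$, where
$$\gamma(\sigma)=\min\Big\{1,\tfrac12\big(\sqrt{1+4/\sigma^2}-1\big)\Big\}.$$
Yang also finds the logarithmic factor at $\sigma^2=1/2$ and describes how the output saturates when $\sigma$ grows with $n$.

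Those rates compare a prescribed head with its own limit. We determine the best regression loss over *all* heads and *all* descriptors of the mean with a given number of bits, where both may depend on $n$. Our results are for one head and fixed $d\ge 2$. The exponent we find for unlimited descriptors is a value of Yang's function $\gamma$. What is new is which value is optimal, the proof that no weights or descriptor can improve on it, and the trade-off between bits and examples down to zero bits.

## 2. Setup: Descriptors with a Bit Budget

We use the mean-varying regression problem of Huang & Ge (2024). Fix $d\ge2$ and a positive definite matrix $\Lambda\in\mathbb R^{d\times d}$. Let $\lambda$ be its smallest eigenvalue and $m$ the multiplicity of $\lambda$.

**Input sequence.** Draw $\mu,w,g_1,\dots,g_n,g_q$ independently from $\mathcal N(0,I_d)$. For $i\in\{1,\dots,n,q\}$, put $x_i=\mu+\Lambda^{1/2}g_i$ and $y_i=w^\top x_i$. The index $q$ marks the query.

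**Descriptors.** A descriptor is a random vector $s$, of any finite dimension, such that $(\mu,s)$ is independent of $(w,g_1,\dots,g_n,g_q)$. It *has at most $B$ bits* if the mutual information $I(\mu;s)$ is at most $B$ bits. For example, any function of $\mu$ with at most $2^B$ values qualifies. Huang and Ge compare $s=\mu$ with $s=0$.

**Embedding matrix and model.** Let
$$E=\begin{pmatrix}s&\cdots&s&s\\x_1&\cdots&x_n&x_q\\y_1&\cdots&y_n&0\end{pmatrix},\qquad f(E;W)=E+W^{PV}E\,\operatorname{softmax}(E^\top W^{KQ}E),$$
with the softmax applied to each column. The prediction $\hat y$ is the bottom-right entry of $f(E;W)$. Both weight matrices are unrestricted. The query attends to itself as well as to the examples, and all results remain true if this is masked.

**Loss.** Define
$$L_n(W,s)=\tfrac12\mathbb E(\hat y-y_q)^2,\qquad L_n^*(B)=\inf\{L_n(W,s):\ W\text{ arbitrary},\ s\text{ has at most }B\text{ bits}\}.$$

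Throughout, $\ell=\log n$ and $n$ is sufficiently large in terms of $d$ and $\Lambda$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$ and $\Lambda$ unless indicated otherwise.

## 3. Task Descriptors Replace Exponentially Many Examples

Put
$$\alpha=\min\Big\{1,\frac{\sqrt{5+4\lambda}-1}{2}\Big\},\qquad 
r_n=\begin{cases}n^{-1},&\lambda>1,\\ n^{-1}(\log n)^{1+m/2},&\lambda=1,\\ n^{-\alpha}(\log n)^{m/2},&\lambda<1.\end{cases}$$
The exponent $\alpha$ always exceeds $\alpha_0:=(\sqrt5-1)/2\approx0.618$.

**Theorem 3.1** (Main result)**.** *In the setting of Section 2, uniformly over $0\le B<\infty$,*
$$L_n^*(B)\asymp r_n+2^{-2B/d}\,\frac{B+\log\log n}{\log n}.\tag{1}$$
*The upper bound is attained by a deterministic descriptor with at most $2^B$ values. Moreover $L_n^*(\infty)\asymp r_n$, and $s=\mu$ attains this rate.*

**Theorem 3.2** (No descriptor)**.** *In the same setting, as $n\to\infty$,*
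$$L_n^*(0)=(1+o(1))\,\frac{1+\lambda}{2\lambda}\operatorname{tr}\!\big(\Lambda(I+\Lambda)^{-1}\big)\,\frac{\log\log n}{\log n}.$$
*The same holds for $\inf_W L_n(W,0)$.*

Inverting these rates, a loss of $\varepsilon$ corresponds to $\exp(\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$ examples without a descriptor and to $\varepsilon^{-1/\alpha+o(1)}$ examples with the mean. To get the full benefit of the mean, $\frac{\alpha d}{2}\log_2n+O(\log\log n)$ bits are necessary and sufficient. The choice $\Lambda=I_d$ in the experiments of Huang & Ge (2024) lies exactly at the phase transition.

Huang & Ge (2024) train in the limit $n\to\infty$. To do the same here, let $L_\infty$ be the loss of the almost sure limit of $\hat y$, with $s=\mu$.

**Theorem 3.3** (Training)**.** *Gradient flow on $L_\infty$ from $W=0$ converges to weights $W_\infty$ with $L_\infty(W_\infty)=0$. However, $L_n(W_\infty,\mu)\ge n^{-\alpha_0+c}$ for some $c>0$ and all large $n$.*

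**Shifting the query.** Here is an informal explanation. Let $\hat\mu$ be an estimate of $\mu$ that is linear in $(x_q,s)$. Consider the head in which token $i$ has
$$\text{score }\ x_i^\top\Lambda^{-1}(x_q/v-\hat\mu)\qquad\text{and value }\ v\,y_i,\tag{2}$$
with value $0$ for the query token. We call $v$ the *gain*. As $n\to\infty$, this head predicts
$$y_q+v\,w^\top(\mu-\hat\mu).$$
So softmax attention can use the descriptor by subtracting it from the query.

If $\hat\mu$ is inaccurate, the head can reduce the error by lowering its gain. It must then attend to inputs near $x_q/v$, and $n$ examples reach only to distance about $\sqrt{\log n}$. This conflict produces the second term of (1).

If $\hat\mu=\mu$, every gain $v\ne0$ is exact in the limit, but the gains differ at finite $n$. The whitened query $\Lambda^{-1/2}(x_q/v-\mu)$ has largest variance $v^{-2}+(1-v^{-1})^2/\lambda$. This is smallest at $v=1+\lambda$, where it equals $1/(1+\lambda)$, and $\alpha=\gamma((1+\lambda)^{-1/2})$. The limiting loss does not distinguish between gains, and gradient flow from zero ends at a gain below $1$.

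## 4. Conclusions and Limitations

For one softmax head on mean-varying regression, a descriptor with no information about the regression vector changes the optimal rate from logarithmic to polynomial. Formula (1) gives the value of every intermediate number of bits. The results are asymptotic in $n$ and do not track the dependence on $d$. They use Gaussian inputs, noiseless labels and a descriptor copied into every token. The lower bounds are specific to one head, since a second head could subtract the average label. We have not analyzed training on the finite-$n$ loss.

## A. Omitted proofs

### A.1. Proof Sketch

We introduce coordinates, state the lemmas, and deduce the theorems from them. The lemmas are proved in Section A.2. Write $L=L_n(W,s)$ and $\delta=2^{-2B/d}$. Let $Z$ be standard normal, with density $\varphi$ and upper tail $\bar\Phi$.

**Coordinates.** Let $(a_s^\top,a^\top,v)$ be the last row of $W^{PV}$, and put $H=|a|+|v|$. The descriptor part of a key is the same for all tokens and cancels in the softmax. So example $i$ has score $k^\top x_i+hy_i$, and the query has score $k^\top x_q$, where
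$$k=Ax_q+A_ss,\qquad h=u^\top x_q+u_s^\top s$$
and $A,A_s,u,u_s$ are blocks of $W^{KQ}$. Define
$$\theta=\Lambda^{1/2}(k+hw),\qquad \beta=\Lambda^{1/2}(a+vw),\qquad T(\theta)=\frac{\sum_{i\le n}e^{\theta^\top g_i}g_i}{\sum_{i\le n}e^{\theta^\top g_i}}.$$
If $p_q$ is the weight that the query gives itself, then
$$\hat y=(1-p_q)\hat y^\circ+p_q(a_s^\top s+a^\top x_q),\qquad \hat y^\circ=a_s^\top s+(a+vw)^\top\mu+\beta^\top T(\theta).\tag{3}$$

**The softmax average.** For fixed $\theta$, write $\theta=t\hat\theta$ with $t\ge0$ and $|\hat\theta|=1$. Put $Z_i=\hat\theta^\top g_i$, $\omega_i=e^{tZ_i-t^2/2}$, $S=\sum_{i\le n}\omega_i$, and
$$V(t)=\operatorname{Var}(\hat\theta^\top T),\qquad Q(t)=\mathbb E\sum_{i\le n}(\omega_i/S)^2.$$
Gaussian integration by parts, and independence of the components orthogonal to $\hat\theta$, give
$$\mathbb ET=(1-Q)\theta,\qquad \operatorname{Cov}T=V\hat\theta\hat\theta^\top+Q(I-\hat\theta\hat\theta^\top).$$
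We also have
$$|\mathbb ET|\le\mathbb E\max_iZ_i\le\sqrt{2\ell},\qquad \operatorname{Cov}T\succeq I/n.\tag{4}$$
The second bound holds because, with $\bar g$ the sample mean, $T-\bar g$ is a function of the residuals $g_i-\bar g$ and so is independent of $\bar g$.

Let $\psi(t)=\mathbb E\min\{1,e^{tZ+t^2/2}/n\}$ and $b=b(t)=\ell/t-t/2$. Then $\psi=\bar\Phi(b)+n^{-1}e^{t^2}\bar\Phi(t-b)$ and $n^{-1}e^{t^2}\varphi(t-b)=\varphi(b)$. Hence
$$\psi(t)\le \frac{e^{t^2}}n\ \text{ for all }t,\qquad \psi(t)\le Ce^{-b^2/2}\Big(\frac1{1+b}+\frac1{1+t-b}\Big)\ \text{ for }\tfrac23\ell\le t^2\le2\ell.\tag{5}$$

The next two lemmas use the familiar division of a random-energy sum into a Gaussian regime and a regime governed by one large term (Bovier et al., 2002; Yang, 2026). We prove the pointwise forms that we need.

**Lemma A.1.** *For all $\theta$,*
$$\mathbb E|T-\theta|^2\le C(1+t^2)\psi(t),\qquad \mathbb P(S<n/2)\le C\psi(t)^2,\qquad |\psi'(t)|\le C(1+t)\psi(t).$$

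**Lemma A.2.**

*(a) If $0.4\ell\le t_0^2\le\ell$ and $t\ge t_0$, then $V(t)\ge c\,\ell^{1/2}e^{-b(t_0)^2/2}$ and $Q(t)\ge c\,\ell^{-1/2}e^{-b(t_0)^2/2}$.*

*(b) If $t^2\le0.4\ell$, then $V(t)\ge c(1+t^2)e^{t^2}/n$.*

*(c) If $t^2\le\ell$, then $t^2Q^2\le C\ell^3V$. If $t^2\ge\ell$, then $\min\{V,Q\}\ge n^{-0.13}$.*

**The conditional loss.** Given $(\mu,s,x_q,w)$, the mean squared error of $\hat y^\circ$ is
$$\mathcal E=M^2+\beta^\top(\operatorname{Cov}T)\beta,\qquad M=a_s^\top s+(a+vw)^\top\mu+\beta^\top\mathbb ET-w^\top x_q.\tag{6}$$
For a constant $K\ge1$, define the events
$$\mathcal A=\{|g_q|+K^2\lambda^{-1/2}|x_q|\le0.98\sqrt\ell\},\qquad \mathcal G=\{|w|\le K,\ |a+vw|\ge H/K,\ |k+hw|\ge|h|/K\}.$$

We use the following consequence of Carbery & Wright (2001).

*Small-ball bound.* Let $P$ be a polynomial of fixed degree in a fixed number of standard Gaussian variables, with coefficient norm $\|P\|$. Then $\mathbb P(|P|<\eta\|P\|)\to0$ as $\eta\to0$, uniformly in $P$.

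In particular, $\mathbb P(\mathcal G^c\mid\mu,s,x_q)\le\varepsilon_K$, where $\varepsilon_K\to0$ as $K\to\infty$, uniformly over weights and descriptors.

**Lemma A.3.** *For fixed $K$, uniformly over $W$ and $s$,*
$$2L\ge(1-o(1))\,\mathbb E[1_{\mathcal A\cap\mathcal G}\,\mathcal E].$$
*If $h\equiv0$, then $\mathcal A$ may be replaced by $\{|\mu|\le1,\ |g_q|\le0.98\sqrt\ell\}$.*

The next two lemmas express the conflict over the gain, for arbitrary weights. Put $D_0=\operatorname{Cov}(\mu\mid x_q)=\Lambda(I+\Lambda)^{-1}$ and $\kappa=1+1/\lambda$.

**Lemma A.4.** *If $s$ has at most $B\le d\ell$ bits, then $L\ge cv^2\delta$. If $B=0$, then $2L\ge(1-o(1))(a^\top D_0a+v^2\operatorname{tr}D_0)$, uniformly over $W$ and $s$.*

**Lemma A.5.** *There is $c_1>0$ such that, for every descriptor, $|v|\le c_1$ implies $L\ge c\,e^{-Cv^2\ell}$.*

The last two lemmas give the floor and the constructions.

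**Lemma A.6.** *Every descriptor and all weights satisfy $L\ge c\,r_n$.*

**Lemma A.7.** *Heads of the form (2) attain the upper bounds in Theorems 3.1 and 3.2, with the descriptors stated there.*

*Proof of Theorem 3.1.* By Lemmas A.6 and A.7, it remains to show that $L\ge c\delta\Xi/\ell$, where $\Xi=B+\log\ell$. If $B>d\ell$, then $\delta\Xi/\ell\le C/n$, and Lemma A.6 suffices.

Let $B\le d\ell$, and fix a small constant $\eta>0$. If $v^2\ell\ge\eta\Xi$, apply Lemma A.4. Otherwise $|v|\le c_1$, and Lemma A.5 gives
$$L\ge ce^{-C\eta\Xi}\ge c\sqrt{\delta/\ell}.$$
This is enough because $\Xi\sqrt{\delta/\ell}$ is bounded. □

*Proof of Theorem 3.2.* By Lemma A.7, we need only the lower bound, and only for heads with $L\le C\log\ell/\ell$. For these, Lemma A.4 gives $H\le C\sqrt{\log\ell/\ell}$. By the same lemma it suffices to show $\liminf v^2\ell/\log\ell\ge\kappa$.

Suppose that $v^2\ell\le\rho^2\kappa\log\ell$ along a subsequence, and fix $0<\rho<\rho'<1$. Let $e_1$ be a unit eigenvector for $\lambda$, and put $R=\sqrt{2(1+\lambda)\log\ell}$. Since $x_q\sim\mathcal N(0,I+\Lambda)$, the event
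$$\mathcal X=\{|x_q-\rho'Re_1|\le1,\ |\mu-\mathbb E[\mu\mid x_q]|\le1\}$$
has probability $\ell^{-\rho'^2+o(1)}$. For each fixed $K$, it lies in $\mathcal A$ when $n$ is large.

Fix $K_0$, and let $w$ lie in the unit ball around $\pm K_0e_1$. On $\mathcal X$, for large $n$, we have $\pm w^\top x_q\ge(\rho'K_0-2)R$. By (4),
$$|M-a_s^\top s+w^\top x_q|\le|a+vw||\mu|+|\beta|\sqrt{2\ell}\le(\rho K_0+C)R,$$
where $C$ does not depend on $K_0$. Choose $K_0$ with $(\rho'-\rho)K_0\ge C+3$. Whatever the sign of $a_s^\top s$, we then have $|M|\ge R$ on one of the two balls.

Choose $K$ so that $\varepsilon_K$ is less than half the Gaussian measure of either ball. Lemma A.3 gives $L\ge\ell^{-\rho'^2+o(1)}$, a contradiction. □

*Proof of Theorem 3.3.* As $n\to\infty$, we have $T\to\theta$ and $p_q\to0$ almost surely. Thus $L_\infty=\frac12\mathbb EM_\infty^2$, where
$$M_\infty=a_s^\top s+(a+vw)^\top\big(\mu+\Lambda(k+hw)\big)-w^\top x_q.\tag{7}$$
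Negating $(a_s,a,u,u_s,w)$ negates $M_\infty$, so $a_s,a,u,u_s$ stay zero along the flow. Put $U=(A,\ A_s+\Lambda^{-1})$ and $U_*=(\Lambda^{-1},0)$. Then
$$L_\infty=\tfrac12\mathbb E\Big|\Lambda(vU-U_*)\binom{x_q}{\mu}\Big|^2,$$
which is a positive definite quadratic form in $vU-U_*$.

We now use a balancedness argument as in Zhang et al. (2024). The loss depends only on $vU$, so $\|U\|_F^2-v^2$ keeps its initial value $F=\|\Lambda^{-1}\|_F^2$. Initially $\dot v=d>0$. From time $1$ on, the loss is therefore below its value at $vU=0$ by a fixed amount. So $\|vU\|_F^2=v^2(v^2+F)$ is bounded away from zero, and hence so is $v$.

It follows that $\|\nabla_UL_\infty\|_F^2\ge cL_\infty$, so $L_\infty\to0$ and $vU\to U_*$. The gain is positive at all positive times. It therefore converges to the positive root $v_\infty$ of $v^2(v^2+F)=F$, which is less than $1$. The limit is the head (2) with $\hat\mu=\mu$ and gain $v_\infty$.

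For this head, $h\equiv0$ and $\theta=g_q/v_\infty+O(|\mu|)$. Fix $v_\infty<\rho<1$, and put $t_0^2=2\ell/\sqrt5$, so that $b(t_0)^2+t_0^2=2\alpha_0\ell$. The event
$$\{|\mu|\le1,\ \rho t_0\le|g_q|\le\rho t_0+1\}$$
has probability $e^{-\rho^2t_0^2/2+o(\ell)}$, and $|\theta|\ge t_0$ on it. Lemmas A.2(a) and A.3 give $L\ge n^{-\alpha_0+(1-\rho^2)/\sqrt5+o(1)}$. □

### A.2. Proofs of the Lemmas

We use two elementary facts. First, suppose that a nondegenerate centered Gaussian vector has largest variance $1/(1+\lambda)$, with multiplicity $m$. By Laplace's method on the sphere, its norm has density
$$\asymp t^{m-1}e^{-(1+\lambda)t^2/2}\qquad(t\ge1).\tag{8}$$
Second, for $\lambda<1$,
$$b(t)^2+(1+\lambda)t^2=2\alpha\ell+\big(\ell/t-(\alpha+\tfrac12)t\big)^2.\tag{9}$$
The last square vanishes at $t_*=\sqrt{\ell/(\alpha+1/2)}$. It is at least $(t-t_*)^2$ everywhere, and it is bounded on $[t_*,t_*+1]$. Also $\frac23\ell<t_*^2<0.9\ell$ and $b(t_*)=\alpha t_*$.

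*Proof of Lemma A.1.* Let $\nu$ be the probability measure with density $\min\{1,e^{tz+t^2/2}/n\}\varphi(z)/\psi$. Its likelihood ratio is nondecreasing with respect to $\mathcal N(0,1)$ and nonincreasing with respect to $\mathcal N(t,1)$. So it lies stochastically between the two, and $\int z^2d\nu\le2+t^2$. Differentiating $\psi$ gives $|\psi'|\le\psi\int|z+t|\,d\nu$, which proves the third claim.

Put $\xi_i=g_i-\theta$. A Gaussian change of measure gives
$$\mathbb E[\omega_1\min\{1,\omega_1/n\}]=\psi,\qquad \Psi:=\mathbb E[\omega_1\min\{1,\omega_1/n\}|\xi_1|^2]\le(d+1+t^2)\psi.$$
The variables $\min\{\omega_i,n\}$ are nonnegative, with mean at least $1-\psi$ and second moment at most $n\psi$. If $\psi\le1/4$, the lower-tail bound for sums of nonnegative variables gives $\mathbb P(S<n/2)\le e^{-1/(32\psi)}$. This proves the second claim, which is trivial for $\psi>1/4$.

On $\{S\ge n/2\}$,
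$$|T-\theta|^2\le\frac8{n^2}\Big|\sum_{\omega_i\le n}\omega_i\xi_i\Big|^2+2\sum_{\omega_i>n}|\xi_i|^2.$$
Since $\mathbb E\omega_1\xi_1=0$, the expectation of the right side is at most
$$\frac8n\mathbb E[\omega_1^2|\xi_1|^2;\omega_1\le n]+8\big|\mathbb E[\omega_1\xi_1;\omega_1>n]\big|^2+2n\,\mathbb E[|\xi_1|^2;\omega_1>n]\le C\Psi.$$
For the middle term we used Cauchy–Schwarz and $\mathbb E\omega_1=1$.

For the complementary event, Jensen's inequality, applied to $T$ and to its denominator, gives
$$e^{\zeta^\top T}\le\frac1n\sum_ie^{\zeta^\top g_i+\theta^\top(g_i-\bar g)}\qquad(\zeta\in\mathbb R^d).$$
Thus $\mathbb Ee^{\zeta^\top T}\le e^{(|\zeta|+t)^2/2}$, and a Chernoff bound yields $\mathbb E|T-\theta|^4\le C(1+t^4)$. By Cauchy–Schwarz and the second claim, $\{S<n/2\}$ contributes at most $C(1+t^2)\psi$. □

*Proof of Lemma A.2.* (a) Put $z_0=\ell/t_0+t_0/2\in[1.5\sqrt\ell,2\sqrt\ell]$. Since $z_0^2=b(t_0)^2+2\ell$,
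$$n\bar\Phi(z_0)\ge c\,\ell^{-1/2}e^{-b(t_0)^2/2}.$$
Let $\mathcal D$ be the event that $\max_{i\ge2}Z_i\le1.45\sqrt\ell$ and $\sum_{i\ge2}e^{t_0(Z_i-z_0)}\le2$. This sum has mean at most $1$, so $\mathbb P(\mathcal D)\ge1/3$. On $\mathcal D\cap\{Z_1\ge z_0\}$ we have $\omega_1/S\ge1/3$ for every $t\ge t_0$. Hence $Q\ge n\bar\Phi(z_0)/27$.

Let $T'$ be the softmax average of $Z_2,\dots,Z_n$. Then $\hat\theta^\top T=T'+(\omega_1/S)(Z_1-T')$. Put $f(z)=\mathbb E[\hat\theta^\top T\mid Z_1=z]-\mathbb ET'$. For $z\ge z_0$,
$$f(z)\ge\tfrac19(0.05\sqrt\ell)-\mathbb E\big(\max_{i\ge2}Z_i-1.5\sqrt\ell\big)_+\ge c\sqrt\ell.$$
For $z\le0$ we have $f(z)\le\mathbb E(-T')_+\le1$, because $T'$ is at least the unweighted average. Thus $\operatorname{Var}f(Z_1)\ge c\ell\,\bar\Phi(z_0)$. The projections of $\hat\theta^\top T$ onto centered functions of the individual $Z_i$ are orthogonal, so $V\ge n\operatorname{Var}f(Z_1)$.

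(b) The variables $X_i=\omega_i(Z_i-t)$ are centered, with variance $(1+t^2)e^{t^2}$. Their Lyapunov ratio of order $9/4$ is at most $Cn^{-1/8}e^{9t^2/32}=o(1)$. Also $\operatorname{Var}(S/n)\le e^{t^2}/n=o(1)$.

So along any sequence with $t^2\le0.4\ell$, the variable $\hat\theta^\top T-t=\sum X_i/S$, divided by $\sqrt{(1+t^2)e^{t^2}/n}$, converges in law to $\mathcal N(0,1)$. Variance is lower semicontinuous under convergence in law, which gives (b).

(c) For $t^2\le\ell$ we have $\psi^2\le CV$, by the following three cases.

- If $t^2\le\ell/2$, then $\psi^2\le1/n\le V$ by (4) and (5).
- If $\ell/2\le t^2\le2\ell/3$, then $\psi^2\le n^{-2/3}$, while (a) with $t_0^2=\ell/2$ gives $V\ge cn^{-9/16}$.
- If $2\ell/3\le t^2\le\ell$, use (5) and (a) with $t_0=t$.

Since $d\ge2$, we also have $Q\le\mathbb E|T-\theta|^2\le C\ell\psi$. This proves the first statement. The second is (a) with $t_0^2=\ell$, for which $b(t_0)^2/2=\ell/8$. □

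*Proof of Lemma A.3.* Condition on $(\mu,s,x_q,w)$ in the stated event. After a common shift, the examples have scores $\theta^\top g_i$ and the query has score $\theta^\top g_q-hy_q$. On $\mathcal G$ we have $|hy_q|\le K^2\lambda^{-1/2}t|x_q|$. So in both versions of the lemma, the score of the query is at most $0.98\,t\sqrt\ell$.

Therefore $p_q\le1/(1+N)$, where $N=\#\{i\le n:Z_i\ge0.98\sqrt\ell\}$ is binomial with mean at least $n^{0.515}$. This gives $\|p_q\|_{L^4}\le Cn^{-0.515}$. By (3),
$$|\hat y-\hat y^\circ|\le C_KHp_q\big(\sqrt\ell+\max_{i\le n}|g_i|\big),$$
so $\|\hat y-\hat y^\circ\|_{L^2}\le C_KHn^{-0.51}$. On the other hand, (4) gives $\mathcal E\ge\lambda H^2/(K^2n)$. Apply the triangle inequality in $L^2$ and integrate. □

*Proof of Lemma A.4.* Use primes for quantities conditioned on $\mathcal A$. This event depends only on $(\mu,x_q)$ and has probability $1-O(n^{-c_K})$. Let $D=\operatorname{Cov}'(\mu\mid x_q,s)$ and $Y=(a+vw)^\top D(a+vw)$.

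Both $\mathcal G$ and $M-(a+vw)^\top\mu$ are determined by $(x_q,s,w)$. Hence $\mathbb E'[1_{\mathcal G}M^2]\ge\mathbb E'[1_{\mathcal G}Y]$. Given $(x_q,s)$, the variable $Y$ is a sum of squared Gaussians, so $\mathbb E_wY^2\le3(\mathbb E_wY)^2$. Cauchy–Schwarz and Lemma A.3 give, for large fixed $K$,
$$2L\ge\big(1-\sqrt{3\varepsilon_K}-o(1)\big)\,\mathbb E'\big[a^\top Da+v^2\operatorname{tr}D\big].\tag{10}$$

If $B=0$, then $s$ is independent of $(\mu,x_q)$, and $D\to D_0$ uniformly for bounded $x_q$. So $\mathbb E'D\succeq(1-o(1))D_0$. Since $K$ is arbitrary, the second claim follows.

For the first claim we use the standard rate–distortion argument. By the chain rule, in bits,
$$I'(\mu;s\mid x_q)\le I'((\mu,x_q);s)\le\frac{I((\mu,x_q);s)}{\mathbb P(\mathcal A)}\le\frac B{\mathbb P(\mathcal A)}\le B+1.$$
Let $\mathsf h$ denote differential entropy. Under $\mathbb P'$, the pair $(\mu,x_q)$ has bounded density and bounded second moments, so $\mathsf h'(\mu\mid x_q)\ge-C$. Gaussians maximize entropy at a given second moment, so
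$$\tfrac d2\log\big(\tfrac{2\pi e}d\,\mathbb E'\operatorname{tr}D\big)\ge\mathsf h'(\mu\mid x_q,s)\ge-C-B\log2.$$
Thus $\mathbb E'\operatorname{tr}D\ge c\delta$, and (10) finishes the proof. □

*Proof of Lemma A.5.* A head with small gain could still read the labels through its keys. The following claim rules this out, and it is where $d\ge2$ is essential.

**Claim 1.** *There is $c_0>0$ with the following property. If $x,w\sim\mathcal N(0,I_d)$ are independent, $k:\mathbb R^d\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R$ are affine, and $\Gamma$ is measurable, then*
$$\mathbb P\big(|w^\top x-\Gamma(k(x)+h(x)w)|\ge c_0\big)\ge c_0.$$

To prove it, let $A$ and $u$ be the linear parts of $k$ and $h$, and choose a unit vector $\Delta\perp u$. Define the unit vector
$$(\eta_1,\eta_2)=\frac{(h(x)\Delta,\ -A\Delta)}{\sqrt{h(x)^2+|A\Delta|^2}},$$
taking $(\Delta,0)$ if the denominator vanishes. The map $\tau(x,w)=(x+\eta_1,w+\eta_2)$ preserves both $h(x)$ and $k(x)+h(x)w$. So $G=w^\top x-\Gamma(k+hw)$ satisfies
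$$G\circ\tau-G=w^\top\eta_1+x^\top\eta_2+\eta_1^\top\eta_2.$$

Fix a unit vector $j$ of which $A\Delta$ is a multiple, and condition on an $x$ with $|j^\top x|\ge1$. The right side is Gaussian with standard deviation $|\eta_1|$. Its mean has absolute value at least $|\eta_2|-|\eta_1|$. So either the standard deviation is at least $1/2$, or the mean exceeds $1/4$ in absolute value. In both cases $|G\circ\tau-G|\ge1/4$ with conditional probability at least $1/2$. For $\mathcal B=\{|G|\ge1/8\}$, it follows that
$$\mathbb P(\mathcal B)+\mathbb P(\tau^{-1}\mathcal B)\ge0.15.$$

Given $h(x)$, the map $\tau$ is a unit translation along $u^\perp\times\mathbb R^d$, and in these directions the conditional law is standard Gaussian. Cauchy–Schwarz therefore gives $\mathbb P(\tau^{-1}\mathcal B)\le\sqrt{e\,\mathbb P(\mathcal B)}$. This proves the claim.

Now choose $K$ with $\varepsilon_K+\mathbb P(|x|>K)\le c_0/2$, and fix $(\mu,s)$ with $|\mu|\le1$. By (6), for some function $\Gamma$,
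$$M=\Gamma(k+hw)-w^\top x_q+v\,w^\top(\mu+\Lambda^{1/2}\mathbb ET).$$
By (4), the last term is at most $C_K|v|\sqrt\ell$ in absolute value on $\mathcal G$. Put $R=1+2C_K|v|\sqrt\ell/c_0$.

Suppose for the moment that $x_q=Rx$ with $x$ standard Gaussian. By Claim 1, with probability at least $c_0/2$ we would have $\mathcal G$, $|x_q|\le KR$ and $|M|\ge c_0/2$ simultaneously. On $\{|x_q|\le KR\}$, the true conditional density of $x_q$ is at least $ce^{-CR^2}$ times the density of $Rx$. This set lies in $\mathcal A$ if $c_1$ is small enough. Lemma A.3 gives $L\ge ce^{-CR^2}$. □

*Proof of Lemma A.6.* We may assume $L\le r_n$, and then $L\le n^{-0.61}$. Lemma A.5 forces $|v|\ge c$. Fix $K$ with $\varepsilon_K\le1/10$. Lemma A.3 and (4) give $L\ge cH^2/n$. This settles the case $\lambda>1$, and in general it shows $H\le Cn^{0.195}$.

Recall $M_\infty$ from (7), and note that $M_\infty-M=tQ\,\beta^\top\hat\theta$. On $\mathcal G$ we have $|\beta|\ge c$. By Lemma A.2(c), $\mathcal E\le n^{-0.15}$ then forces $t^2\le\ell$, and so
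$$\mathcal G\text{ and }\mathcal E\le n^{-0.15}\quad\Longrightarrow\quad M_\infty^2\le C\ell^3\mathcal E.\tag{11}$$

*Step 1: $|a|\le1$.* By Lemma A.3, some value of $(\mu,s)$ with $|\mu|\le1$ has $\mathbb E[1_{\mathcal A\cap\mathcal G}\mathcal E\mid\mu,s]\le Cn^{-0.61}$. At this value, Markov's inequality and (11) give $|M_\infty|\le n^{-0.3}$ with probability at least $1/2$.

Now $M_\infty$ is a cubic polynomial in the Gaussian vector $(x_q-\mu,w)$. By the small-ball bound, its coefficients are $O(n^{-0.3})$. The terms of degree one in $x_q-\mu$, and of degree $0$, $1$ and $2$ in $w$, give
$$|A^\top\Lambda a|+\|v\Lambda A+\Lambda au^\top-I\|+|v||u|\le Cn^{-0.3}.$$
Hence $|a||u|=o(1)$ and $v\Lambda A=I+o(1)$. It follows that $|a|\le2|v||A^\top\Lambda a|=o(1)$.

*Step 2: the query vector is determined, whatever the descriptor.* Put $\theta^*=\Lambda^{-1/2}(x_q/v-\mu)$. We show that for every $(\mu,s,x_q)$ with $|\theta^*|\ge1$,
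$$\mathbb E_w[1_{\mathcal G}\mathcal E]\ge c\min\Big\{n^{-0.16},\ \inf_{t\ge|\theta^*|-1/\ell}V(t)\Big\}.\tag{12}$$
Suppose that the left side is at most $n^{-0.16}$. By (11), $|M_\infty|\le n^{-0.07}$ with probability at least $1/2$ over $w$. The quadratic and linear coefficients in $w$ therefore satisfy
$$|vh|+|v(\mu+\Lambda k)+h\Lambda a-x_q|\le Cn^{-0.07}.$$
Since $|v|\ge c$ and $|a|\le1$, we get $|\theta-\theta^*|\le1/\ell$ on $\mathcal G$.

So on $\mathcal G$, the vector $\hat\theta$ is within $2/\ell$ of $\theta^*/|\theta^*|$, which does not depend on $w$. The component of $\beta$ along this fixed direction is Gaussian with standard deviation at least $\sqrt\lambda|v|$. Also $|\beta|\le C|v|$ on $\mathcal G$. Thus $|\beta^\top\hat\theta|\ge c$ on a subset of $\mathcal G$ of probability at least $1/4$. Since $\mathcal E\ge V(|\theta|)(\beta^\top\hat\theta)^2$, this proves (12).

*Step 3: rare means.* The vector $\xi=\Lambda^{-1/2}(\mathbb E[\mu\mid x_q]-\mu)$ is independent of $x_q$ and has law $\mathcal N(0,(I+\Lambda)^{-1})$. So (8) applies to $r=|\xi|$.

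The difference $\theta^*-\xi$ is a function of $x_q$. By the symmetry of $\xi$, we have $|\theta^*|\ge r$ with probability at least $1/2$ given $(x_q,r)$. Moreover $g_q=\xi+O(|x_q|)$, so $\mathcal A$ holds when $|x_q|\le1$ and $r\le0.95\sqrt\ell$. We integrate (12) over such events and apply Lemma A.3.

If $\lambda=1$, take $0.1\ell\le r^2\le0.15\ell$. Lemma A.2(b) covers $t^2\le0.4\ell$, and Lemma A.2(a) gives $V\ge cn^{-0.8}$ for larger $t$. So the right side of (12) is at least $c\ell e^{r^2}/n$, and
$$L\ge\frac{c\ell}n\int_{\sqrt{0.1\ell}}^{\sqrt{0.15\ell}}r^{m-1}dr\ge c\,r_n.$$

If $\lambda<1$, take $t_*\le r\le t_*+1$ and use Lemma A.2(a) with $t_0=r-1/\ell$. Since $b(t_*)^2/2=\alpha^2\ell/(2\alpha+1)>0.17\ell$, the right side of (12) is at least $c\sqrt\ell\,e^{-b(r)^2/2}$. By (8) and (9), $L\ge c\,\ell^{m/2}n^{-\alpha}$. □

*Proof of Lemma A.7.* For the head (2), $\theta=\Lambda^{-1/2}(x_q/v-\hat\mu)$, and $p_q$ does not depend on $w$. By (3),
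$$\hat y-y_q=(1-p_q)\,v\,w^\top\big(\mu-\hat\mu+\Lambda^{1/2}(T-\theta)\big)-p_qw^\top x_q.$$
Put $\omega_q=e^{\theta^\top g_q-t^2/2}$. Then $p_q^2\le\min\{1,2\omega_q/n\}+1_{\{S<n/2\}}$. Lemma A.1 and the triangle inequality give
$$\sqrt{2L}\le|v|\,\|\mu-\hat\mu\|_{L^2}+C\sqrt{\mathcal R},$$
$$\mathcal R=\mathbb E\Big[\big(v^2(1+t^2)+|x_q|^2\big)\psi(t)+|x_q|^2\min\{1,\omega_q/n\}\Big].\tag{13}$$

*Small gain.* Suppose $0<v\le1$ and $|\hat\mu|\le|x_q|+|\mu|$. We have $\min\{1,\omega_q/n\}\le n^{-1/2}e^{|g_q|^2/4}$. By (5), for fixed $\eta\in(0,1)$, we also have $\psi(t)\le n^{-c_\eta}$ whenever $t^2\le2(1-\eta)\ell$. Therefore
$$\mathcal R\le C\,\mathbb E\big[1+|x_q|^2+|\mu|^2;\ t^2>2(1-\eta)\ell\big]+Cn^{-c_\eta}.\tag{14}$$

*No descriptor.* Fix $\eta\in(0,1/2)$. Take $s=0$, $\hat\mu=(I+\Lambda)^{-1}x_q$ and $v^2=(1+3\eta)\kappa\log\ell/\ell$. Then $t\le|\Lambda^{-1/2}x_q|/v$, and $\Lambda^{-1/2}x_q$ has largest variance $\kappa$. By (14),
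$$\mathcal R\le\ell^{-(1-\eta)(1+3\eta)+o(1)}=o(1/\ell).$$
Thus $2L\le(1+o(1))v^2\operatorname{tr}D_0$. Letting $\eta\to0$ gives the upper bound in Theorem 3.2.

*The descriptor.* Let $J=\lfloor(2^{B/d}+1)/2\rfloor$. To each coordinate of $\mu$, apply $z\mapsto z/(1+|z|)$, round toward zero to a multiple of $1/J$, and apply the inverse map. The result $s$ has at most $(2J-1)^d\le2^B$ values, and
$$|s|\le|\mu|,\qquad |s-\mu|\le C\sqrt\delta\,(1+|\mu|^2).$$
For $B=\infty$, take $s=\mu$ and $\delta=0$. In both cases set $\hat\mu=s$.

*Few bits.* Suppose $B\le c_2\ell$, and take $v^2=C_2(B+\log\ell)/\ell$. Provided $v\le1$, we have $t\le C(|x_q|+|\mu|)/v$. Then (14) with $\eta=1/2$ gives $\mathcal R\le Ce^{-cv^2\ell}+Cn^{-c}$. Choose $C_2$ large and then $c_2$ small, so that $v\le1$ and $\mathcal R\le C\delta/\ell$. This gives $L\le C\delta(B+\log\ell)/\ell$.

*Many bits.* Suppose $B>c_2\ell$, and take $v=1+\lambda$. Then $L\le C\delta+C\mathcal R$, so it suffices to show $\mathcal R\le Cr_n$.

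The event $|\mu|+|g_q|>\ell$ contributes $O(e^{-c\ell^2})$ to (13). Off this event, $\theta$ is within $n^{-c}$ of $\theta^*=\Lambda^{-1/2}(x_q/v-\mu)$. By the bound on $\psi'$ in Lemma A.1, replacing $\theta$ by $\theta^*$ there changes the integrand of (13) by at most a constant factor. After this replacement,
$$\omega_q=\exp\Big(\tfrac12|g_q|^2-\tfrac12(1-1/v)^2|\Lambda^{-1/2}x_q|^2\Big).$$
Given $\mu$, the factor $e^{|g_q|^2/2}$ cancels the density of $g_q$. Since $v\ne1$, we get $\mathbb E[|x_q|^2\omega_q]\le C$.

Joint Gaussianity gives $\mathbb E[|x_q|^2\mid\theta^*]\le C(1+|\theta^*|^2)$. The covariance of $\theta^*$ is $(I+\lambda^2\Lambda^{-1})/(1+\lambda)^2$, so (8) applies. Hence
$$\mathcal R\le\frac Cn+C\int_1^\infty t^{m+1}\psi(t)\,e^{-(1+\lambda)t^2/2}\,dt.$$
We bound this integral using (5).

- If $\lambda>1$, the bound $\psi\le e^{t^2}/n$ gives $O(1/n)$.
- If $\lambda=1$, use that bound for $t^2\le\ell$ and $\psi\le1$ beyond. This gives $O(\ell^{1+m/2}/n)$.
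- If $\lambda<1$, the ranges $t^2\le2\ell/3$ and $t^2\ge2\ell$ contribute at most $n^{-(2+\lambda)/3+o(1)}$. This is negligible, because $(2+\lambda)/3-\alpha=(1-\alpha)^2/3>0$. Between them, (9) bounds the integrand by
$$C\ell^{(m+1)/2}n^{-\alpha}e^{-(t-t_*)^2/2}\Big(\frac1{1+b}+\frac1{1+t-b}\Big).$$
The last factor is $O(\ell^{-1/2})$ for $|t-t_*|\le\ell^{1/4}$, and at most $2$ elsewhere. So the integral is $O(\ell^{m/2}n^{-\alpha})$.

In every case $\mathcal R\le Cr_n$. □
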